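# The Limits of Double Robustness in Single-Index Estimation of Conditional Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The estimating equations of Zhu, Dong, and Li (2013) for the index of a conditional variance are unbiased if either the variance link or the regression of the predictors on the index is correctly specified. We determine when an estimator can be uniformly consistent over the union of two such models. We assume a fixed dimension $p$, bounded predictors with a bounded density, a Lipschitz single-index mean, errors restricted only by moment conditions, and an analytic working link. Let $D$ be the largest number of times the working link crosses a level. If the conditional moments of the predictors given the index are specified only to an order below $D$, there are two models that each allow root-$n$ estimation, while no estimator is uniformly consistent on their union. From order $D$ on, if these moments are Lipschitz, root-$n$ estimators for the two models can always be combined. Thus first moments suffice exactly for monotone links. For the location-scale family of a link, the smallest sufficient number of smooth features with specified conditional means is $\binom{p-1+D}{D}-1$.

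**Key words and phrases:** Conditional variance, double robustness, inverse regression, minimax lower bound, single-index model.

## 1. Introduction

When the variability of a response depends on many predictors, it is useful to summarize the dependence by one direction. Let $Y\in\mathbb R$ and $\mathbf x\in\mathbb R^p$, $p\ge2$, and write $\varepsilon=Y-E(Y\mid\mathbf x)$. Zhu, Dong, and Li (2013) studied the model

$$\operatorname{var}(Y\mid \mathbf x)=\sigma^2(\beta_0^T\mathbf x),\qquad E(Y\mid \mathbf x)=\ell(\alpha_0^T\mathbf x),\tag{1.1}$$

and estimated $\beta_0$ from

$$E\big[\{\varepsilon^2-\tilde\sigma^2(\beta^T\mathbf x)\}\{\mathbf x-\tilde E(\mathbf x\mid\beta^T\mathbf x)\}\big]=0.\tag{1.2}$$

The true index solves (1.2) if the working link $\tilde\sigma^2$ is correct, whatever the distribution of $\mathbf x$. It also solves (1.2) if the working inverse regression $\tilde E$ is correct, whatever the link. Related equations were given by Li and Dong (2009) and, with general functions of $\mathbf x$ in the second factor, by Ma and Zhu (2012). Later work on variance indices addressed efficiency and richer structures; see Luo, Li, and Yin (2014), Lian, Liang, and Carroll (2015), and Ma and Zhu (2019).

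To pass from unbiasedness to consistency, Zhu, Dong, and Li assume in their proof that the root is well separated. Moment equations can have false roots (Domínguez and Lobato (2004)), but one might expect a better estimator to remove that defect. The general existence theory for double robustness concerns estimating functions (Robins and Rotnitzky (2001); Ying (2024)). The lower bounds of Balakrishnan, Kennedy, and Wasserman (2023) and Bonvini et al. (2024) concern rates for functionals such as treatment effects. To our knowledge, it has not been determined when a uniformly doubly robust *estimator* of an index exists.

Uniformity is what gives this question content, as in Robins and Ritov (1997). At a fixed regular law, the index can be estimated with no working model at all (Ichimura (1993)). A correct inverse regression is valuable because it gives a guarantee that does not depend on how complicated the link is.

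In this paper we show that the answer depends on one integer, the crossing number $D$ of the working link. Under the conditions in Appendix A, we prove the following.

1. Specifying inverse moments to an order below $D$ is not enough. For a suitable working model that includes the linearity condition, every estimator that is uniformly consistent on that model converges to a direction *orthogonal* to $\beta_0$ at some smooth law whose link is correctly specified. For the two specifications used in (1.2), this occurs for every nonmonotone working link.
2. Lipschitz inverse moments up to order $D$ are enough. A selection rule then combines any two estimators and keeps the rate of the one whose model is correct, up to a term of order $n^{-1/2}$.
3. For a location-scale family of links, no smaller collection of smooth features can replace these moments.

Several ingredients have precedents. Hiding a random variable in the fine structure of a conditioning variable is the idea behind the impossibility theorem of Shah and Peters (2020), and is related to the construction of Robins and Ritov (1997). Here the hiding must preserve the specified inverse moments exactly. Matching sign changes by a polynomial is classical (Karlin and Studden (1966)). For monotone links it reduces to the covariance argument used by Balabdaoui, Groeneboom, and Hendrickx (2019). The selection rule is of minimum distance type (Yatracos (1985)).

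Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Conditions and proofs are in the Appendix.

## 2. A Threshold for Double Robustness

### 2.1. Two working models

We observe $n\ge2$ independent copies of $(\mathbf x,Y)$. A *model* is a set of pairs $(P,\beta_0)$, with $|\beta_0|=1$, that satisfy (1.1) and conditions (C1)–(C2) of the Appendix. These conditions involve a constant $M$ and place no smoothness restriction on $\sigma^2$. The loss and the minimax risk are

$$d(\beta,\beta')=\min(|\beta-\beta'|,|\beta+\beta'|),\qquad R_n(\mathcal M)=\inf_{\hat\beta}\sup_{(P,\beta_0)\in\mathcal M}E_P\,d(\hat\beta,\beta_0),$$

where estimators are unit vectors.

A *working link* is a positive, nonconstant, real-analytic function $g$ on $\mathbb R$. Its *crossing number* is

$$D(g)=\sup_{c\in\mathbb R}\#\{t: g-c\text{ changes sign at }t\}.$$

Thus $D(g)=1$ exactly when $g$ is monotone, and $D(g)=2$ when $g$ is U-shaped. For a set $\mathcal G$ of working links, let $\mathcal A(\mathcal G)$ be the model in which $\sigma^2\in\mathcal G$. We write $\mathcal A(g)$ when $\mathcal G=\{g\}$.

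The second model restricts the predictors. Let $\Phi$ be the set of functions on $[-M,M]$ that are bounded by 1 in absolute value and have Lipschitz constant at most 1. For $K\ge1$, let $\mathcal B_K$ be the model in which, for every monomial $\mathbf x^\gamma$ of degree $|\gamma|\le K$,

$$E(\mathbf x^\gamma\mid\beta_0^T\mathbf x)=r_\gamma(\beta_0^T\mathbf x)\quad\text{for some }r_\gamma\in M\Phi .\tag{2.1}$$

A working specification of these inverse moments, obeying the same bounds, defines a submodel of $\mathcal B_K$. Some signal is also needed, since $\mathcal B_K$ allows constant links. Our main example is the submodel $\mathcal L_K\subset\mathcal B_K$ in which

$$E(\mathbf x\mid\beta_0^T\mathbf x)\text{ is affine in }\beta_0^T\mathbf x,\qquad |\operatorname{cov}(\varepsilon^2,\beta_0^T\mathbf x)|\ge 1/M .$$

The first requirement is the linearity condition. It makes $\operatorname{var}(\mathbf x)^{-1}\operatorname{cov}(\mathbf x,\varepsilon^2)$ proportional to $\beta_0$, as in Li and Duan (1989). Each model is easy by itself.

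**Proposition 1.** *For every working link $g$ and every $K\ge1$, $R_n\{\mathcal A(g)\}=O(n^{-1/2})$ and $R_n(\mathcal L_K)=O(n^{-1/2})$.*

### 2.2. A lower bound for all estimators

Let $\mathbf a:\mathbb R^p\to\mathbb R^m$ be a vector of features, and let $\beta_1$ be a unit vector orthogonal to $\beta_0$. We say that $(P_0,\beta_0)$ is *imitated at $\beta_1$ through $\mathbf a$* if there is a family $\mathcal I$ of laws with the following properties.

- **(I1)** For some $M$, the pair $(P_0,\beta_0)$ and all pairs $(P,\beta_1)$, $P\in\mathcal I$, satisfy (1.1) and (C1)–(C2), with $E(Y\mid\mathbf x)=0$. Each law has a positive $C^\infty$ predictor density on a common box and a nonconstant $C^\infty$ link. The conditional variances have a common positive lower bound.
- **(I2)** There is one $C^\infty$ function $\mathbf r$ such that $E_P\{\mathbf a(\mathbf x)\mid\beta_1^T\mathbf x\}=\mathbf r(\beta_1^T\mathbf x)$ for all $P\in\mathcal I$.
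- **(I3)** For every $n$ and every bounded statistic $T$, $E_{P_0}T\le\sup_{P\in\mathcal I}E_PT$.

By (I1), every law involved has a unique index up to sign, so identifiability is not at issue. Taking $T=d(\hat\beta,\beta_1)$ in (I3) and using $d(\beta_0,\beta_1)=\sqrt2$ gives, for every estimator and every $n$,

$$E_{P_0}d(\hat\beta,\beta_0)+\sup_{P\in\mathcal I}E_P\,d(\hat\beta,\beta_1)\ge\sqrt2 .\tag{2.2}$$

**Theorem 1.** *Let $g$ be a working link with $D(g)>K\ge1$. For all sufficiently large $M$, some $(P_0,\beta_0)\in\mathcal A(g)$ is imitated at some $\beta_1$ through the monomials of degree at most $K$. The function $\mathbf r$ in (I2) is a polynomial, and $(P,\beta_1)\in\mathcal L_K$ for all $P\in\mathcal I$. Consequently:*

*(i) $R_n\{\mathcal A(g)\cup\mathcal L_K\}\ge 2^{-1/2}$ for all $n$.*

*(ii) Every estimator that is uniformly consistent on $\mathcal L_K$ satisfies $E_{P_0}d(\hat\beta,\beta_1)\to0$, although $\beta_1\perp\beta_0$.*

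*Moreover, $P_0$ can be chosen so that $\mathbf Q=E[g'(\beta_0^T\mathbf x)\{\mathbf x-E(\mathbf x\mid\beta_0^T\mathbf x)\}\mathbf x^T]$ has rank $p-1$.*

The bound holds even if the mean is known, the link model is reduced to the single law $P_0$, and the inverse moments in the other model are completely specified. The matrix $\mathbf Q$ is the one in Theorem 1 of Zhu, Dong, and Li (2013), and $p-1$ is its largest possible rank. The obstruction therefore persists when their equation identifies $\beta_0$ locally.

### 2.3. An estimator that attains the threshold

Let $\mathcal F$ be the set of functions $\varphi(b^T\mathbf x)\mathbf x^\gamma$ with $\varphi\in\Phi$, $|b|=1$ and $|\gamma|\le K$. We measure the misfit of a direction under the two models by

$$S_A(\beta)=\inf_{g\in\mathcal G,\ \pm}\ \sup_{F\in\mathcal F}\big|E[\{\varepsilon^2-g(\pm\beta^T\mathbf x)\}F(\mathbf x)]\big|,$$

$$S_B(\beta)=\inf_{r}\ \sup_{\varphi,\gamma,j}\big|E[\varepsilon^{2j}\varphi(\beta^T\mathbf x)\{\mathbf x^\gamma-r_\gamma(\beta^T\mathbf x)\}]\big|.$$

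In $S_B$, each component $r_\gamma$ of $r$ ranges over $M\Phi$, and the supremum is over $\varphi\in\Phi$, $|\gamma|\le K$ and $j\in\{0,1\}$.

Let $\hat\beta_A$ and $\hat\beta_B$ be any two estimators, which may use the whole sample. We combine them as follows.

1. Estimate the mean function from the first $\lfloor n/2\rfloor$ observations by the truncated least squares method described in the proof of Lemma 3.
2. On the remaining observations, compute $\hat S_A$ and $\hat S_B$ by replacing errors with residuals and expectations with averages.
3. Set $\hat\beta=\hat\beta_A$ if $\hat S_A(\hat\beta_A)\le\hat S_B(\hat\beta_B)$, and $\hat\beta=\hat\beta_B$ otherwise.

**Theorem 2.** *Suppose $\mathcal G$ satisfies (C3) and $D(g)\le K$ for all $g\in\mathcal G$. There is a constant $C=C(p,K,M,\mathcal G)$ such that*

$$E\,d(\hat\beta,\beta_0)\le C\{E\,d(\hat\beta_A,\beta_0)+n^{-1/2}\}\quad\text{on }\mathcal A(\mathcal G),$$

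$$E\,d(\hat\beta,\beta_0)\le C\{E\,d(\hat\beta_B,\beta_0)+n^{-1/2}\}\quad\text{on }\mathcal B_K.$$

*Hence, for all nonempty $\mathcal A'\subset\mathcal A(\mathcal G)$ and $\mathcal B'\subset\mathcal B_K$,*

$$R_n(\mathcal A'\cup\mathcal B')\le C\{R_n(\mathcal A')+R_n(\mathcal B')+n^{-1/2}\}.\tag{2.3}$$

The proof rests on the inequality $d(\beta,\beta')\le C\{S_A(\beta)+S_B(\beta')\}$, which holds whether or not either working model is true. Proposition 1 and the two theorems give a dichotomy with no intermediate rates.

**Corollary 1.** *Fix a working link $g$ and $K\ge1$, and let $M$ be sufficiently large. If $K\ge D(g)$, then $R_n\{\mathcal A(g)\cup\mathcal L_K\}=O(n^{-1/2})$. Otherwise this risk is at least $2^{-1/2}$ for every $n$.*

### 2.4. The number of inverse regressions

Given $\beta_0^T\mathbf x$, the moments of $\mathbf x$ up to order $D$ are determined by those of its $p-1$ coordinates orthogonal to $\beta_0$. The number of nonconstant monomials of degree at most $D$ in these coordinates is

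$$N(p,D)=\binom{p-1+D}{D}-1 .$$

If their regressions on the index obey fixed bounds and Lipschitz constants, then (2.1) holds with $K=D$ after enlarging $M$. So $N(p,D)$ features, depending on the candidate direction, suffice for (2.3) for every link of crossing number $D$. The next theorem shows that no other choice of smooth features is more economical.

**Theorem 3.** *Let $g$ be a working link with $D(g)\ge D\ge1$, where $D$ is finite. Let $\beta_1$ be a unit vector, and let $\mathbf a:\mathbb R^p\to\mathbb R^m$ be any $C^\infty$ function with $m<N(p,D)$. There exist $u_0\in\mathbb R$, $\eta>0$, and a pair $(P_0,\beta_0)$ with link $\sigma^2(t)=g\{(t-u_0)/\eta\}$ that is imitated at $\beta_1$ through $\mathbf a$.*

The features may depend on $\beta_1$ and may be tailored to $g$. The models $\{(P_0,\beta_0)\}$ and $\{(P,\beta_1):P\in\mathcal I\}$ each have risk zero, while by (2.2) their union has risk at least $2^{-1/2}$. Thus $N\{p,D(g)\}$ is exactly the smallest number of smooth features for which (2.3) holds for every location-scale copy of $g$ and every Lipschitz specification of the inverse regressions. If $D(g)=\infty$, no finite number is enough.

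## 3. Examples

The simulations of Zhu, Dong, and Li (2013) use $p=8$ and the link $(t+2)^2/4$. We add a constant $c>0$ to keep the variance positive. Table 1 compares this link with some others.

Table 1. The required order $D(g)$ of inverse moments, and the required number of features for the location-scale family of $g$ when $p=8$.

| $g(t)$ | $D(g)$ | $N\{8,D(g)\}$ |
|---|---|---|
| $\exp(t)$ | 1 | 7 |
| $c+(t+2)^2/4$ | 2 | 35 |
| $\exp(t^3-t)$ | 3 | 119 |
| $1+(t^2-1)^2$ | 4 | 329 |
| $2+\sin t$ | $\infty$ | $\infty$ |

For the second link, an imitated law has a closed form. Write $\mathbf x=(V,U,\mathbf z^T)^T$, and let $\beta_1$ and $\beta_0$ be the first two coordinate vectors. Let $V$ be uniform on $[-1,1]$, and let $\mathbf z$ be uniform on $[-1,1]^{p-2}$, independently of $(U,V)$. Given $V=v$, let $U+2$ have density

$$\tfrac12\{1+\tfrac v4(3t^2-1)\},\qquad |t|\le1 .$$

Direct integration gives

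$$E(U\mid V)=-2,\qquad E\{g(U)\mid V\}=c+\tfrac1{12}+\tfrac V{60},\qquad \operatorname{cov}\{g(U),\mathbf x\mid V\}=0 .$$

Hence $\beta_1$ solves (1.2) with the exact inverse regression and any working link. The population version of the least squares starting value is $\beta_1/60$. With the errors of Lemma 1, this law is imitated at $\beta_1$ through $\mathbf a(\mathbf x)=\mathbf x$. Second moments expose the false direction, because $\operatorname{cov}\{g(U),(U+2)^2\mid V\}>0$.

This example uses the symmetry that is known to defeat first-moment inverse regression (Cook and Weisberg (1991)). Theorem 1 needs no symmetry, and it applies to every estimator.

## 4. Discussion

In the setting considered here, the two specifications in (1.2) support uniform double robustness for monotone working links and for no others. Each further crossing requires one more order of inverse moments. For fixed $D$, the number of inverse regressions grows like $p^D/D!$.

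The lower bounds use three freedoms. First, the imitating links and densities are smooth but obey no common derivative bound. Second, the inverse regression is restricted at the true index only, as in (1.2). Third, the errors under $P_0$ are normal mixtures with weights depending on the index, which (1.1) allows. If $\varepsilon/\sigma(\beta_0^T\mathbf x)$ is required to be independent of $\mathbf x$, Theorem 2 remains valid but the threshold may be lower.

Theorem 2 concerns rates only. Its constant comes from a compactness argument, and we do not claim a normal limit or computational efficiency for the combined estimator.

## Appendix: Technical Conditions and Proofs

### Appendix A: Some technical conditions

Fix $M\ge1$.

**(C1)** $|\mathbf x|\le M$ almost surely, $\mathbf x$ has a Lebesgue density bounded by $M$, and $E(Y^4\mid\mathbf x)\le M$.

**(C2)** In (1.1), $|\alpha_0|=1$, $\ell\in M\Phi$, and $\sigma^2$ is measurable.

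**(C3)** $\mathcal G$ is a nonempty set of working links whose restrictions to $[-M,M]$ form a compact subset of $C^2[-M,M]$.

Condition (C3) holds for a single link. It also holds for the family $\theta_1g\{(t-\theta_2)/\theta_3\}$ with $\theta$ in a compact subset of $(0,\infty)\times\mathbb R\times(0,\infty)$. In the upper bounds, $C$, $c_*$ and $\delta_0$ denote positive constants depending only on $(p,K,M,\mathcal G)$.

The densities allowed by (C1) form a compact metrizable set in the weak topology of $L^2$. The integral $\int Hf$ is jointly continuous under weak convergence of $f$ and uniform convergence of $H$. The set $\Phi$ is compact in the uniform norm. "By compactness" refers to these facts.

### Appendix B: Proofs of the main results

Lemmas 1–4 are stated and proved in Appendix C.

**Proof of Theorem 1.** Choose $c$ so that $\psi=g-c$ changes sign at $t_0<\dots<t_K$. Let $J$ be a compact interval containing these points in its interior. If $q$ is a polynomial of degree at most $K$ and $\psi q\ge0$ on $J$, then $q$ vanishes at each $t_j$, so $q=0$. Lemma 2 gives a positive smooth density $f$ on $J$ with

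$$\int\psi(u)u^jf(u)\,du=0,\qquad j=0,\dots,K.\tag{B.1}$$

We may also assume that $\int g'f\ne0$. Indeed, $g'=\psi'$ vanishes at $t_0$ to lower order than $\psi$, so it is not in the span of the functions $\psi u^j$. Let $\chi\neq0$ be the residual of $g'$ after projection on this span in $L^2(J)$. Adding a small multiple of $\chi$ to $f$ preserves (B.1) and positivity, and changes $\int g'f$ by that multiple of $\int\chi^2$. We then renormalize.

Let $\mu_j=\int u^jf$. The $2K+2$ functions $u^j$ and $\psi u^j$, $0\le j\le K$, are linearly independent. To see this, suppose $q_1+\psi q_2=0$ for polynomials of degree at most $K$. Then $q_1$ has $K+1$ zeros, so $q_1=0$, and hence $q_2=0$. Their span therefore contains a function $h$ with

$$\int u^jh=0,\qquad \int\psi u^jh=\mu_j,\qquad j=0,\dots,K .$$

Take $V$, $\mathbf z$, $\beta_0$ and $\beta_1$ as in Section 3. Given $V=v$, let $U$ have density $f+\kappa vh$ on $J$. This is a positive density for all $|v|\le1$ if $\kappa>0$ is small. For $j\le K$,

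$$E(U^j\mid V)=\mu_j,\qquad E\{\psi(U)U^j\mid V\}=\kappa V\mu_j .$$

The case $j=0$ gives $E\{g(U)\mid V\}=c+\kappa V$, and so $\operatorname{cov}\{g(U),U^j\mid V\}=0$. Since $\mathbf z$ is independent of $(U,V)$, it follows that $\operatorname{cov}\{g(U),\mathbf x^\gamma\mid V\}=0$ for all $|\gamma|\le K$. Each $E(\mathbf x^\gamma\mid V)$ is a multiple of a power of $V$, and $E(\mathbf x\mid V)$ is affine. Also $\operatorname{cov}\{g(U),V\}=\kappa/3$.

Lemma 1, with $\zeta=\kappa/6$, gives $P_0$ and an imitating family whose members have these inverse moments and satisfy $\operatorname{cov}(Y^2,V)>\kappa/6$. Extend the inverse moments continuously by constants outside $[-1,1]$. For all large $M$, we then have $(P_0,\beta_0)\in\mathcal A(g)$ and $(P,\beta_1)\in\mathcal L_K$ for all $P\in\mathcal I$. Statement (i) follows from (2.2), and (ii) from (I3).

Finally, $\mathbf Q=E\{g'(U)\operatorname{var}(\mathbf x\mid U)\}$ annihilates $\beta_0$ and is continuous in $\kappa$. At $\kappa=0$ it equals $\frac13(\int g'f)(\mathbf I-\beta_0\beta_0^T)$. Its rank is therefore $p-1$ for small $\kappa$. ∎

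**Proof of Theorem 2.** The functions $S_A$ and $S_B$ are even in $\beta$. They are Lipschitz, because the functions in $\mathcal G$ and $\Phi$ are uniformly bounded and Lipschitz on $[-M,M]$ and $E\varepsilon^2\le C$. Hence they are $C$-Lipschitz with respect to $d$. Let $\xi_n$ be as in Lemma 3.

On $\mathcal A(\mathcal G)$ we have $S_A(\beta_0)=0$, so $S_A(\hat\beta_A)\le Cd(\hat\beta_A,\beta_0)$. If the rule selects $\hat\beta_B$, then $S_B(\hat\beta_B)\le S_A(\hat\beta_A)+2\xi_n$, and Lemma 4 gives

$$d(\hat\beta_A,\hat\beta_B)\le C\{d(\hat\beta_A,\beta_0)+\xi_n\}.$$

Whichever estimator is selected, $d(\hat\beta,\beta_0)\le C\{d(\hat\beta_A,\beta_0)+\xi_n\}$.

On $\mathcal B_K$, conditioning first on $\mathbf x$ and then on $\beta_0^T\mathbf x$ shows that $S_B(\beta_0)=0$. The same argument applies with $A$ and $B$ exchanged. Taking expectations and using Lemma 3 proves the first two bounds. Taking $\hat\beta_A$ and $\hat\beta_B$ within $n^{-1/2}$ of minimax for $\mathcal A'$ and $\mathcal B'$ proves (2.3). ∎

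**Proof of Theorem 3.** Use orthonormal coordinates $\mathbf x=(v,w)$ with $v=\beta_1^T\mathbf x$ and $w\in\mathbb R^{p-1}$. Put $A=(1,\mathbf a^T)^T$, and let $J_s(v,w)$ be the matrix with rows $\partial_w^\gamma A(v,w)^T$, $|\gamma|\le s$.

*Step 1. On some box, combinations of the features are determined by their derivatives at one point.* Let $\rho$ be the largest rank of $J_s(v,w)$ over all $s$, $v$ and $w$. There are an $s$ and an open box $I\times B$ on which $J_s$ has rank $\rho$. On this box $\ker J_{s+1}=\ker J_s$.

Fix $v\in I$, and let $\Pi(w)$ be the orthogonal projector onto this kernel. It is smooth because the rank is constant. Let $\partial$ be a partial derivative in $w$. The rows of $\partial J_s$ are rows of $J_{s+1}$, so $(\partial J_s)\Pi=0$. Differentiating $J_s\Pi=0$ gives $J_s\partial\Pi=0$, that is, $\partial\Pi=\Pi\,\partial\Pi$. Transposing gives $\partial\Pi=(\partial\Pi)\Pi$. Differentiating $\Pi^2=\Pi$ now yields $\partial\Pi=2\,\partial\Pi$, so $\Pi$ is constant on $B$.

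Let $\mathcal V_v$ be the span of the components of $A(v,\cdot)$ on $B$. Since the kernel is constant, a member of $\mathcal V_v$ that vanishes to infinite order at one point vanishes on $B$. Also, $\mathcal V_v$ has dimension $\rho$, and so does its restriction to any smaller box.

*Step 2. The features satisfy a common differential equation.* Fix $v_0\in I$ and write $\mathcal V=\mathcal V_{v_0}$. The matrix $J_D(v_0,w)$ has $N(p,D)+1$ rows and only $m+1$ columns. Near a point of $B$ where its rank is largest, its left kernel has a smooth nonvanishing section. Thus, on an open subset of $B$,

$$\sum_{|\gamma|\le D}c_\gamma(w)\,\partial^\gamma F(w)=0\qquad\text{for all }F\in\mathcal V,\tag{B.2}$$

with smooth coefficients that are not all zero. Let $k\le D$ be the highest order with a coefficient that is not identically zero. Then $k\ge1$, because $1\in\mathcal V$. Choose $w_0$ and a unit vector $\theta$ such that $\sum_{|\gamma|=k}c_\gamma(w_0)\theta^\gamma\ne0$.

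Rotate $w$ to coordinates $(u,z)$ with $u=\theta^Tw$, and put $u_0=\theta^Tw_0$. The sum just displayed is the coefficient of $\partial_u^k$ at $w_0$. On a small closed box $B_0$ centered at $w_0$ in these coordinates, (B.2) therefore expresses $\partial_u^kF$ as a smooth combination of derivatives involving fewer than $k$ differentiations in $u$.

Suppose that $F\in\mathcal V$ and $\partial_u^jF=0$ on $B_0\cap\{u=u_0\}$ for all $j<D$. The $z$-derivatives of these functions also vanish there. Differentiating the equation repeatedly in $u$ shows by induction that $\partial_u^jF$ vanishes there for every $j$. So $F$ vanishes to infinite order at $w_0$, and $F=0$ by Step 1.

*Step 3. The features cannot match the signs of the link.* Let $g-c$ change sign at $t_1<\dots<t_D$. We claim that, for all small $\eta>0$, no nonzero $F\in\mathcal V$ vanishes on all $D$ sections $B_0\cap\{u=u_0+\eta t_j\}$.

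Otherwise there are such functions $F_\eta$ of unit norm, with $\eta\to0$. Since $\mathcal V$ is finite-dimensional, a subsequence converges with all derivatives, uniformly on $B_0$, to a nonzero $F\in\mathcal V$. For each $z$ and each $j<D$, Rolle's theorem gives a zero of $\partial_u^jF_\eta(\cdot,z)$ within $O(\eta)$ of $u_0$. Hence $\partial_u^jF(u_0,z)=0$, which contradicts Step 2.

Fix such an $\eta$, small enough that all $D$ sections pass through the interior of $B_0$. Set $G(w)=g\{(u-u_0)/\eta\}$. Let $A^\circ$ consist of $\rho$ components of $A$ that form a basis of $\mathcal V$, and put

$$\phi_v(w)=\{G(w)-c\}A^\circ(v,w).$$

If $\lambda^T\phi_{v_0}\ge0$ on $B_0$, then $\lambda^TA^\circ(v_0,\cdot)$ vanishes on the $D$ sections, so $\lambda=0$.

*Step 4. Construction of the predictors.* Lemma 2 gives a positive smooth density $f$ on $B_0$ with $\int\phi_{v_0}f=0$. By Step 3, the matrix $\Gamma_v=\int_{B_0}\phi_v\phi_v^T$ is invertible at $v_0$. For $v$ in a small compact interval $I_0\subset I$ around $v_0$, it remains invertible, and

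$$f-\phi_v^T\,\Gamma_v^{-1}\int\phi_vf$$

is positive on $B_0$ and smooth in $(v,w)$. Normalize it to a density $f_v$. Then $\int\phi_vf_v=0$.

Since $\Gamma_v$ is invertible, the $\rho$ components of $A^\circ(v,\cdot)$ are linearly independent, and so they span $\mathcal V_v$. Thus $\int(G-c)A(v,\cdot)f_v=0$. Under $f_v$, therefore, $G$ has mean $c$ and is uncorrelated with $\mathbf a$. Apply Lemma 1 on $I_0\times B_0$, with $\beta_0$ the unit vector for which $\beta_0^T\mathbf x=u$. ∎

**Proof of Proposition 1.** On $\mathcal A(g)$, let $\hat\beta_A$ minimize $\hat S_A$. Then $S_A(\hat\beta_A)\le2\xi_n$. By Lemma 3, it suffices to prove $d(\beta,\beta_0)\le CS_A(\beta)$.

Choose the sign of $\beta$ so that $S_A(\beta)=\sup_{F\in\mathcal F}|E(\Delta F)|$, where $\Delta=g(\beta^T\mathbf x)-g(\beta_0^T\mathbf x)$. If $g$ is even, both signs qualify, and we take one with $|\beta-\beta_0|\le\sqrt2$. Write $\beta=\beta_0+\delta e$, with $\delta\geq0$ and $|e|=1$. Put $Z=g'(\beta_0^T\mathbf x)e^T\mathbf x$.

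Both $Z$ and $\Delta$ are linear combinations of members of $\mathcal F$ whose coefficients have bounded absolute sum. Since $\Delta=\delta Z+O(\delta^2)$,

$$\delta EZ^2\le CS_A(\beta)+C\delta^2,\qquad E\Delta^2\le CS_A(\beta).$$

The function $Z$ is nonzero almost everywhere, so $EZ^2\ge c_*$ by compactness. The first inequality then gives $\delta\le CS_A(\beta)$ for $\delta\le\delta_0$.

For $\delta\ge\delta_0$, the analytic function $\Delta$ is not identically zero. When $\beta\ne-\beta_0$, this holds because $g$ is nonconstant. The case $\beta=-\beta_0$ arises only if $g$ is not even. By compactness $E\Delta^2\ge c_*$, and the second inequality completes the argument.

On $\mathcal L_K$, let $\Sigma=\operatorname{var}(\mathbf x)$. Its eigenvalues are bounded away from zero by (C1) and compactness. The linearity condition gives

$$\Sigma^{-1}\operatorname{cov}(\mathbf x,\varepsilon^2)=\beta_0\,\frac{\operatorname{cov}(\beta_0^T\mathbf x,\varepsilon^2)}{\operatorname{var}(\beta_0^T\mathbf x)},$$

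a vector of norm at least $M^{-3}$. Estimate $\Sigma$ and $\operatorname{cov}(\mathbf x,\varepsilon^2)$ by sample covariances on the second half of the data, using residuals. By (C.1) and (C.2) below, their expected errors are $O(n^{-1/2})$. Normalize the resulting vector, taking any unit vector if this is undefined. The direction is a Lipschitz function of the two estimates on a neighborhood of fixed radius, and the loss is bounded. So the loss is at most $C$ times the sum of the two errors. ∎

### Appendix C: Some preliminary results

**Lemma 1.** *Let $\mathbf x=(V,W)$ in orthonormal coordinates, with $V=\beta_1^T\mathbf x$ uniform on a compact interval $I$. Given $V=v$, let $W$ have density $f_v$ on a compact box $B$, where $f_v(w)$ is positive and $C^\infty$ on $I\times B$. Let $\beta_0\perp\beta_1$, let $G(W)=g(\beta_0^T\mathbf x)$ for a working link $g$, and let $\mathbf a$ be $C^\infty$. Suppose*

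$$\operatorname{cov}\{G(W),\mathbf a(\mathbf x)\mid V=v\}=0\qquad\text{for all }v\in I .$$

*Then there is a law $P_0$ with these predictors and conditional variance $G$ that is imitated at $\beta_1$ through $\mathbf a$, with $\mathbf r(v)=E_{P_0}(\mathbf a\mid V=v)$. For any $\zeta>0$, one can require $|\operatorname{cov}_P(Y^2,V)-\operatorname{cov}_{P_0}(Y^2,V)|<\zeta$ for all $P\in\mathcal I$.*

**Proof.** Choose $0<\tau_0<\min_BG$ and $\tau_1>\max_BG$. Put $\pi=(G-\tau_0)/(\tau_1-\tau_0)$ and $\bar\pi(v)=\int\pi f_v$. Under $P_0$, let

$$Y\mid\mathbf x\ \sim\ \{1-\pi(W)\}\,\mathcal N(0,\tau_0)+\pi(W)\,\mathcal N(0,\tau_1).$$

This mixture has mean zero and variance $G(W)$. Define the densities

$$f_v^0=\frac{(1-\pi)f_v}{1-\bar\pi(v)},\qquad f_v^1=\frac{\pi f_v}{\bar\pi(v)} .$$

By the covariance assumption, $\mathbf a(v,\cdot)$ has mean $\mathbf r(v)$ under both.

For a measurable $\omega:I\to[0,1]$, define $P_\omega$ as follows. The variable $V$ is uniform on $I$. Given $V=v$, the vector $W$ has density $\{1-\omega(v)\}f_v^0+\omega(v)f_v^1$. Given $\mathbf x$, the response is normal with mean zero and variance $\tau_0+(\tau_1-\tau_0)\omega(V)$. Every $P_\omega$ has variance index $\beta_1$ and inverse regression $\mathbf r$.

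Call $\omega$ *good* if $\operatorname{cov}_{P_\omega}(Y^2,V)$ differs from $\operatorname{cov}_{P_0}(Y^2,V)$ by less than $\zeta$. Let $\mathcal I$ consist of the laws $P_\omega$ with $\omega$ good, nonconstant and $C^\infty$. Then (I1) and (I2) hold.

To prove (I3), we may assume $0\le T\le1$. Every good measurable $\omega$ is an almost everywhere limit of good, nonconstant, smooth functions with values in $[0,1]$. By Scheffé's lemma, the corresponding laws converge in total variation. Hence $E_{P_\omega}T\le\sup_{P\in\mathcal I}E_PT$ for every good $\omega$.

Divide $I$ into $L$ equal intervals, and draw independent uniform variables $\upsilon_1,\dots,\upsilon_L$ on $[0,1]$. On the $l$th interval, set $\omega(v)=1\{\upsilon_l\le\bar\pi(v)\}$. The random quantity $\operatorname{cov}_{P_\omega}(Y^2,V)$ has mean $\operatorname{cov}_{P_0}(Y^2,V)$ and is a sum of $L$ independent terms of size $O(1/L)$. By Chebyshev's inequality, $\omega$ is good with probability $1-O(1/L)$.

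Now draw $n$ observations from $P_\omega$. The $V_i$ are independent of $\omega$, and they lie in distinct intervals with probability at least $1-n^2/L$. Given such $V_i$, the values $\omega(V_i)$ are independent Bernoulli variables with means $\bar\pi(V_i)$. After averaging over $\omega$, the pairs $(W_i,Y_i)$ are therefore independent, with conditional law

$$\{1-\bar\pi(v)\}\,f_v^0\otimes\mathcal N(0,\tau_0)+\bar\pi(v)\,f_v^1\otimes\mathcal N(0,\tau_1)$$

at $v=V_i$. This is exactly their conditional law under $P_0$. It follows that

$$E_{P_0}T\le\sup_{P\in\mathcal I}E_PT+O(1/L)+n^2/L .$$

Let $L\to\infty$. ∎

**Lemma 2.** *Let $\phi$ be a $C^\infty$ vector function on a compact box $B$. Suppose that $\lambda^T\phi\ge0$ on $B$ only if $\lambda=0$. Then $\int\phi f=0$ for some positive $C^\infty$ density $f$ on $B$.*

**Proof.** For every $\lambda\ne0$, the assumption applied to $-\lambda$ shows that $\lambda^T\phi>0$ on a set of positive measure. The convex function $\lambda\mapsto\int_B\exp(\lambda^T\phi)$ thus tends to infinity along every ray, and so has a minimizer $\lambda_*$. Its gradient vanishes there. Take $f$ proportional to $\exp(\lambda_*^T\phi)$. ∎

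**Lemma 3.** *Under (C1)–(C3), the variable $\xi_n=\sup_\beta\{|\hat S_A-S_A|(\beta)+|\hat S_B-S_B|(\beta)\}$ satisfies $E\xi_n\le Cn^{-1/2}$.*

**Proof.** We use three standard results, with $\|\cdot\|$ the $L^2(P)$ norm.

(a) The logarithm of the $\eta$-covering number of $\Phi$ in the uniform norm is at most $C/\eta$ (van der Vaart (1998, Example 19.9)).

(b) For a class with envelope $H$, the expected supremum of the empirical process is at most a universal multiple of $\int_0^{\|H\|}\{1+\log N_{[\,]}(\eta)\}^{1/2}d\eta$, where $N_{[\,]}$ is the $L^2(P)$ bracketing number (van der Vaart (1998, Corollary 19.35)).

(c) Suppose a response and all functions in a finite set $\mathcal S$ are bounded by $b$, and let $h_0$ be the regression function. The least squares choice $\hat h\in\mathcal S$ from $k$ observations satisfies $E\|\hat h-h_0\|^2\le2\min_{h\in\mathcal S}\|h-h_0\|^2+Cb^2(1+\log|\mathcal S|)/k$ (Györfi et al. (2002, Theorem 7.1)).

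We first define the estimate $\hat\mu$ of $\mu(\mathbf x)=E(Y\mid\mathbf x)$. By (a), the mean functions allowed in (C2) contain a uniform $n^{-1/4}$-net $\mathcal S$ with $\log|\mathcal S|\le Cn^{1/4}$. Truncate the responses in the first half of the sample at $\pm b$, where $b=Mn^{1/12}$. Let $\hat\mu$ be the least squares choice from $\mathcal S$. Truncation changes the regression function by at most $M/b^3\le n^{-1/4}$. By (c),

$$E\|\hat\mu-\mu\|^2\le C(n^{-1/2}+n^{-7/12})\le Cn^{-1/2}.\tag{C.1}$$

Condition on the first half, and put $\hat\varepsilon=Y-\hat\mu(\mathbf x)$. Then

$$E\hat\varepsilon^4\le C,\qquad E(\hat\varepsilon^2-\varepsilon^2\mid\mathbf x)=\{\hat\mu(\mathbf x)-\mu(\mathbf x)\}^2.\tag{C.2}$$

Let $\mathcal H$ consist of the functions $F$, $g(\pm\beta^T\mathbf x)F$ and $\varphi(\beta^T\mathbf x)\{\mathbf x^\gamma-r_\gamma(\beta^T\mathbf x)\}$ appearing in $S_A$ and $S_B$. It is uniformly bounded. Covering the Lipschitz functions by (a) and the directions by a Euclidean net shows that its entropy in the uniform norm is at most $C/\eta$. The brackets $\hat\varepsilon^2(h\pm\eta)$ have $L^2$ size at most $C\eta$, so (b) applies to both $\mathcal H$ and $\hat\varepsilon^2\mathcal H$.

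The expected uniform deviations of the sample averages over these classes are thus at most $Cn^{-1/2}$. By (C.2), replacing $\hat\varepsilon^2$ with $\varepsilon^2$ changes each expectation by at most $C\|\hat\mu-\mu\|^2$. Infima and suprema preserve uniform bounds, and (C.1) completes the proof. ∎

**Lemma 4.** *Assume (C1) and (C3), and let $D(g)\le K$ for all $g\in\mathcal G$. For all unit vectors $\beta$ and $\beta'$,*

$$d(\beta,\beta')\le C\{S_A(\beta)+S_B(\beta')\}.$$

**Proof.** Put $S=S_A(\beta)+S_B(\beta')$ and $\delta=d(\beta,\beta')$, and assume $\delta>0$. By compactness, the two infima are attained at some $g$ and $r$. Change the sign of $\beta$ if necessary so that the first is attained with the plus sign.

Write $U=\beta^T\mathbf x$ and $V=\beta'^T\mathbf x$. For $\varphi\in\Phi$, we have $\varphi(V)\mathbf x^\gamma\in\mathcal F$ and $\varphi(V)r_\gamma(V)\in2M\mathcal F$. Replacing $\varepsilon^2$ by $g(U)$ in the moments defining $S_B(\beta')$ therefore changes them by at most $CS_A(\beta)$. Hence

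$$\sup_{\varphi\in\Phi,\ |\gamma|\le K,\ j\in\{0,1\}}\big|E[g(U)^j\varphi(V)\{\mathbf x^\gamma-r_\gamma(V)\}]\big|\le CS .\tag{C.3}$$

*Nearby directions.* Write $\beta=\varsigma\beta'+\delta e$, with $\varsigma=\pm1$ and $|e|=1$. Since $\beta$ and $\beta'$ are unit vectors, $|e^T\beta'|=\delta/2\le2^{-1/2}$. Let $\mathbf r_1$ be the vector of the $r_\gamma$ with $|\gamma|=1$, and put

$$Z=g'(\varsigma V)\,e^T\{\mathbf x-\mathbf r_1(V)\},\qquad k(V)=g(\varsigma V)+\delta g'(\varsigma V)\,e^T\mathbf r_1(V).$$

Taylor's theorem gives $g(U)=k(V)+\delta Z+O(\delta^2)$, uniformly. The functions $g'(\varsigma\,\cdot)$ and $k\,g'(\varsigma\,\cdot)$ belong to $C\Phi$. So (C.3) gives $|E\{g(U)Z\}|\le CS$ with $j=1$, and $|E\{k(V)Z\}|\le CS$ with $j=0$. Therefore

$$\delta\,EZ^2\le CS+C\delta^2 .$$

The zeros of $g'$ are isolated. Since $e$ is not parallel to $\beta'$, Fubini's theorem shows that the set $\{e^T\mathbf x=e^T\mathbf r_1(\beta'^T\mathbf x)\}$ is Lebesgue null. Thus $EZ^2>0$ for every allowed density and every $(g,r,\beta',e,\varsigma)$ with $|e^T\beta'|\le2^{-1/2}$. By compactness, $EZ^2\ge c_*$. It follows that $\delta\le CS$ whenever $\delta\le\delta_0$.

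*Distant directions.* The left side of (C.3) is a supremum of continuous functions of the density, $g$, $r$, $\beta$ and $\beta'$. It is therefore lower semicontinuous on the compact set where $\delta\ge\delta_0$. We show that it never vanishes there. It then has a positive minimum, and $\delta\le\sqrt2\le CS$ follows.

Suppose it vanishes. Lipschitz test functions determine conditional expectations. The case $j=0$ thus gives $E(\mathbf x^\gamma\mid V)=r_\gamma(V)$. With $c(V)=E\{g(U)\mid V\}$, the case $j=1$ gives $E[\{g(U)-c(V)\}\mathbf x^\gamma\mid V]=0$. Hence, for almost every $v$,

$$E[\{g(U)-c(v)\}\,q(U)\mid V=v]=0\tag{C.4}$$

for all polynomials $q$ of degree at most $K$.

Because $\beta\ne\pm\beta'$, the pair $(U,V)$ has a joint density. We may thus fix a $v$ at which (C.4) holds and $U$ has a conditional density. The function $g-c(v)$ changes sign at no more than $K$ points $t_i$. For a suitable sign, $q(u)=\pm\prod_i(u-t_i)$ makes $\{g-c(v)\}q$ nonnegative, with only isolated zeros. The left side of (C.4) is then positive, a contradiction. ∎
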